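\documentclass[10pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm,a4wide,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ll}{\mathbb{L}^2}
\newcommand{\Ho}{\mathbb{H}^1_0}
\newcommand{\Hm}{\mathbb{H}^{-1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sd}{\mathsf{d}}
\DeclareMathOperator{\Div}{Div}
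\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Control of Tides by a Uniform Wind]{Approximate Controllability of Tidal Dynamics by a Uniform Wind: A Symmetry Criterion for Analytic Depths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the tidal dynamics model of Marchuk and Kagan in a smooth bounded basin with real-analytic depth, controlled only by a spatially uniform wind. We prove that the flow and the surface elevation can be steered approximately to every state of the correct mass, in any time, if and only if no piece of the sea bed is a translated or half-turned copy of another piece. A wind of one fixed direction is enough if mirror copies with axis parallel or perpendicular to it are also excluded. The same conditions give approximate controllability under bounded Lipschitz multiplicative L\'evy noise, and irreducibility when the wind is a non-degenerate L\'evy noise.
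\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

The level of a shallow sea is set partly by the Moon and the Sun and partly by the weather. Surge warnings, the operation of harbours and the reading of tide gauge records all depend on knowing what the wind can do to the tide. Over a basin that is small compared with a weather system, the wind is nearly the same at every point. It is then described by two functions of time, while the sea has infinitely many degrees of freedom. We ask when such a wind can nevertheless produce any state of the sea.

We use the viscous form of Laplace's tidal equations, with quadratic bottom friction, due to Marchuk and Kagan \cite{MK}. Manna, Menaldi and Sritharan \cite{MMS} proved its well-posedness with Gaussian noise. Agarwal, Manna and Mukherjee \cite{AMM} treated L\'evy noise and the existence of an optimal control, which in their problem is an arbitrary field added to the flow at time zero. Mohan \cite{Mo} studied distributed optimal controls. These works do not describe the states that a control can reach.

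Uniform forces are familiar from the control of a horizontally moved water tank; see Petit and Rouchon \cite{PR}, and Coron \cite{Co} for a local result in one dimension. For linear equations, controllability by a spatially homogeneous input is a spectral question about the shape of the domain \cite{CCG,Bo}. Global results for nonlinear equations with finitely many inputs go back to Agrachev and Sarychev \cite{AS}; see \cite{Sh,Ni,GHM,Ne,BGN} for later developments. Most of them concern periodic geometries and force profiles chosen for the purpose. The closest work is that of Buffe, Duca and Parada \cite{BDP}, who treat power nonlinearities on compact manifolds, using profiles that embed a closed manifold in Euclidean space, and adapted families under Neumann conditions. They list other nonlinearities and other boundary conditions as open directions. In our problem the profiles are prescribed, they do not separate points, the boundary condition is of Dirichlet type, and the elevation is neither forced nor diffused.

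Section \ref{s:model} describes the model. Section \ref{s:setting} introduces the function spaces and the impulse controls. Section \ref{s:main} contains the energy estimates and the proof of the criterion, and Section \ref{s:stoch} treats the stochastic equations. A lemma on oscillating functions is proved in the Appendix.

Let $\cO\subset\R^2$ be a bounded connected open set with smooth boundary. Let the depth $h\in C^\infty(\overline\cO)$ be positive on $\overline\cO$ and real-analytic in $\cO$. The flow $w$ and the elevation $\xi$ satisfy
\begin{equation}\label{tide}
\begin{aligned}
&\partial_t w+Aw+B(w)+g\nabla\xi=f+\varpi\,\eta(t),\\
&\partial_t\xi+\Div(hw)=0,\qquad w|_{\partial\cO}=w^0,\qquad (w,\xi)(0)=X_0 .
\end{aligned}
\end{equation}
The operators and the data are specified in Section \ref{s:model}. The factor $\varpi$ is $h^{-k}$ for a fixed $k\ge0$. The control $\eta(t)$ does not depend on $x$. It takes values in $\Sigma$, which is either $\R^2$ or a line $\R e$. The state $X=(w,\xi)$ lies in $\cH=\Ll(\cO)\times L^2(\cO)$. No wind can alter the mass $\int\xi\,dx$, so $X(T)$ belongs to a closed affine hyperplane $\cH_T(X_0)$, given by \eqref{mass} below.

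\begin{definition}
A \emph{local symmetry} of $h$ is a map $\varphi(x)=Rx+c$, with $R\in O(2)$ and $\varphi\ne\mathrm{id}$, such that $h\circ\varphi=h$ on some open disc $D$ with $D\cup\varphi(D)\subset\cO$. Put
\[
G_{\R^2}=\{\pm I\},\qquad G_{\R e}=\{\pm I,\pm R_e\},
\]
where $R_e$ is the linear reflection fixing $e$. We call $h$ \emph{$\Sigma$-asymmetric} if it has no local symmetry with $R\in G_\Sigma$. A local symmetry is \emph{obstructing} if $R=\pm I$, or if $R\in G_\Sigma$ and the Coriolis parameter $\beta$ is zero.
\end{definition}

Section \ref{s:main} proves the following theorem.

\begin{theorem}\label{thm:main}
Let $\cO$ and $h$ be as above, let $T>0$ and let $X_0\in\cH$.
\begin{itemize}
\item[(i)] If $h$ is $\Sigma$-asymmetric, the states $X(T)$ reached with $\eta\in C_c^\infty((0,T);\Sigma)$ are dense in $\cH_T(X_0)$.
\item[(ii)] If $h$ has an obstructing local symmetry, the states $X(T)$ reached with $\eta\in L^2(0,T;\Sigma)$ are not dense in $\cH_T(X_0)$.
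\end{itemize}
In particular, for $\Sigma=\R^2$ the system is approximately controllable if and only if $h$ has no local symmetry of the form $x\mapsto\pm x+c$.
\end{theorem}

The criterion is also necessary and sufficient when $\Sigma$ is a line and $\beta=0$. We do not decide the remaining case, in which $\Sigma=\R e$, $\beta\neq0$, and $h$ has a local symmetry with $R=\pm R_e$ but none with $R=\pm I$. The controls that we construct are large, and we give no bound on their size.

By (ii), a flat or uniformly sloping bottom is never controllable, however irregular the coast is. This contrasts with the linear heat equation, which a uniform source controls approximately in a generic domain \cite{Bo}. When the coast is a line of constant depth, the criterion becomes global.

\begin{corollary}\label{cor}
Suppose in addition that $h$ is constant on $\partial\cO$ and does not take this value in $\cO$. With $\Sigma=\R^2$, system \eqref{tide} is approximately controllable if and only if the pair $(\cO,h)$ has no centre of symmetry. In that case it is also approximately controllable with $\Sigma=\R e$, for all but finitely many lines $\R e$.
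\end{corollary}

For example, the unit disc with $h=1+(1-|x|^2)(2+x_1)$ is controlled by a wind of any fixed direction that is not parallel to a coordinate axis. With $h=2-|x|^2$ it is not controllable, even by winds of all directions.

In Section \ref{s:stoch} we add the noise of \cite{AMM}. The first equation of \eqref{tide} becomes
\begin{equation}\label{stide}
dw+[Aw+B(w)+g\nabla\xi]\,dt=[f+\varpi\eta]\,dt+\sigma(t,u(t))\,dW+\int_Z H(u(t-),z)\,\tilde N(dt,dz),
\end{equation}
where $u=w-w^0$.

\begin{theorem}\label{thm:stoch}
Let Assumption \ref{ass:noise} hold (bounded Lipschitz noise coefficients, and a filtration that is left-continuous at $T$), and let $X_0\in L^2(\Omega,\mathcal F_0;\cH)$. If $h$ is $\Sigma$-asymmetric, then
\[
\inf_\eta\ \E\|X(T)-Y\|_\cH^2=0
\]
for every $Y\in L^2(\Omega,\mathcal F_T;\cH)$ with $Y\in\cH_T(X_0)$ a.s. The infimum is over bounded adapted $\Sigma$-valued controls with smooth paths. If $h$ has an obstructing local symmetry, the infimum is positive for some such $Y$.
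\end{theorem}

\begin{theorem}\label{thm:irr}
In \eqref{tide}, replace $\eta\,dt$ by $dL$, where $L$ is a L\'evy process in $\Sigma$ with L\'evy measure $\nu$. Assume that the Gaussian part of $L$ is non-degenerate on $\Sigma$, or that the finite sums of points of $\supp\nu$ are dense in $\Sigma$. Let $T>0$ and $X_0\in\cH$. If $h$ is $\Sigma$-asymmetric, the support of the law of $X(T)$ is $\cH_T(X_0)$. If $h$ has an obstructing local symmetry, the support is a proper subset of $\cH_T(X_0)$.
\end{theorem}

Our proof uses the saturation scheme of \cite{AS}, in the short-time form of \cite{GHM,Ne}, and it ends with the Stone--Weierstrass theorem, as in \cite{BDP}. The usual saturation step is not enough here. Friction acts pointwise, so from a uniform wind it generates only functions of the depth. The new step is to use friction as a \emph{stencil}: a rapidly alternating wind stops the water on a family of thin stripes and leaves it unchanged elsewhere. Take the stripes along the level curves of a function $\rho$ that has already been generated. Viscosity acting across the stripes then produces $|\nabla\rho|^2$. Raising thin ridges of water on the stripes, and removing them again, produces the direction of $\nabla\rho$. Iteration gives enough differential invariants of $h$ to separate points.

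Three ingredients have known relatives. The operation $\rho\mapsto|\nabla\rho|^2$ arises, by a different mechanism, in bilinear control \cite{DN}. The response of the flow to a ridge comes from the balance behind the effective viscous flux of compressible fluids \cite{Ho}. Part (ii) rests on an interior bound of Keller--Osserman type, a classical obstruction to the control of superlinear heat equations (see \cite{FZ}).

\section{Tidal Dynamics: The Controlled Model}\label{s:model}

Let $J$ be the rotation by $\pi/2$. As in \cite{MK,AMM},
\[
Aw=-\alpha\Delta w+\beta Jw,\qquad B(w)=\gamma|w|w,\qquad \gamma=r/h .
\]
The viscosity $\alpha$, the friction coefficient $r$ and the gravitational constant $g$ are positive, and $\beta\in\R$. The tide-generating force $f$ belongs to $L^2_{\rm loc}([0,\infty);\Ll(\cO))$. The boundary flow $w^0$ is the trace of a smooth field on $[0,\infty)\times\overline\cO$, also written $w^0$. No symmetry or smallness is required of $f$ and $w^0$, and the slope of the bottom is unrestricted.

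The choice $\varpi=1$ gives a uniform force. It describes a uniform wind stress if $w$ is read as a transport, and the acceleration of a tank if $w$ is read as a mean velocity. In the second reading a uniform wind stress corresponds to $\varpi=1/h$.

Integration of the second equation of \eqref{tide} shows that $X(T)$ lies in
\begin{equation}\label{mass}
\cH_T(X_0)=\Big\{(w,\xi)\in\cH:\ \int_\cO\xi\,dx=\int_\cO\xi_0\,dx-\int_0^T\!\!\int_\cO\Div(hw^0)\,dx\,dt\Big\},
\end{equation}
where $X_0=(w_0,\xi_0)$. Rotations commute with $J$, so we may choose coordinates in which $e_1=(1,0)\in\Sigma$. If $\Sigma=\R e_1$, then $G_\Sigma$ consists of the matrices $\mathrm{diag}(\pm1,\pm1)$.

\section{Functional Setting}\label{s:setting}

We write $\mathbb L^p$, $\Ho$, $\mathbb H^2$ and $\Hm$ for the usual spaces of vector fields on $\cO$. The $L^2$ norm is $\|\cdot\|$, the $L^p$ norm is $\|\cdot\|_p$, and
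\[
\|(w,\xi)\|_\cH^2=\int_\cO(h|w|^2+g\xi^2)\,dx .
\]
On a time interval $I$, $\|\cdot\|_*$ is the norm of $L^1(I;\Ll)+L^2(I;\Hm)$. Times range over an arbitrary bounded interval. Constants $C$ depend only on this interval and on the data of Section \ref{s:model}, unless we say otherwise. We use Ladyzhenskaya's inequality $\|v\|_4^2\le C\|v\|\,\|\nabla v\|$ on $\Ho$, and the elementary bounds
\begin{equation}\label{Bineq}
(|p|p-|q|q)\cdot(p-q)\ge\tfrac12|p-q|^3,\qquad
\|B(v)-B(v')\|\le C(\|v\|_4+\|v'\|_4)\|v-v'\|_4 .
\end{equation}
With Dirichlet conditions, $e^{-tA}=e^{-\beta tJ}e^{\alpha t\Delta}$ is an analytic semigroup on $\Ll$ and $\mathbb L^4$ (see \cite[Chapter 7]{Pa}). Hence
\begin{equation}\label{semi}
\|A^je^{-tA}v\|_4\le Ct^{-j}\|v\|_4\quad(j=0,1,2),\qquad \|e^{-tA}v\|_{\Ho}\le Ct^{-1/2}\|v\| .
\end{equation}

\subsection{Solutions and Monotonicity}
For $X_0\in\cH$ and $\eta\in L^2(0,T;\Sigma)$, system \eqref{tide} has a unique weak solution $X\in C([0,T];\cH)$ with $w-w^0\in L^2(0,T;\Ho)$; see \cite{MMS} or \cite[Theorem 1.1]{AMM}. The next lemma is a quantitative form of the monotonicity used in those papers.

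\begin{lemma}\label{lem:mono}
Let $w_1,w_2\in L^2(s,t;\mathbb L^4)$, $u=w_1-w_2\in L^2(s,t;\Ho)\cap L^\infty(s,t;\Ll)$ and $y\in C([s,t];L^2)$. Suppose that
\[
\partial_tu+Au+B(w_1)-B(w_2)+g\nabla y=F_1,\qquad \partial_ty+\Div(hu)=F_2 .
\]
Then $\sup_{[s,t]}\|(u,y)\|_\cH\le C\big(\|(u,y)(s)\|_\cH+\|F_1\|_*+\|F_2\|_{L^1(s,t;L^2)}\big)$.
\end{lemma}

\begin{proof}
Test the two equations with $hu$ and $gy$ and add. The terms containing $\nabla y$ and $\Div(hu)$ cancel, the Coriolis term vanishes, and the friction term is non-negative by \eqref{Bineq}. Moreover $\int\nabla u\cdot\nabla(hu)\ge\frac12(\min h)\|\nabla u\|^2-C\|u\|^2$. Young's and Gronwall's inequalities finish the proof.
\end{proof}

In particular, the solution is Lipschitz in the initial state, with a constant that does not depend on the control.

\subsection{Impulse Controls}
An \emph{impulse} replaces $w$ by $w+\varpi v$, with $v\in\Sigma$, at a given instant. An \emph{impulse control} consists of finitely many impulses, with $\eta=0$ in between. It amounts to replacing $\eta\,dt$ by $dL_0$ for a step path $L_0$.

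For a L\'evy process $L$ in $\Sigma$, the equation driven by $\varpi\,dL$ has a pathwise unique solution with $w-w^0\in L^\infty(0,T;\Ll)\cap L^2(0,T;\Ho)$ a.s. Indeed, \cite[Theorem 1.1]{AMM} applies to the Gaussian part and the small jumps, and the finitely many large jumps are impulses. For a path $\lambda:[0,T]\to\Sigma$ we put $[\lambda]=\|\lambda\|_{L^9(0,T)}+|\lambda(T)|$.

\begin{lemma}\label{lem:cont}
Let $L_0$ be a step path with $L_0(0)=0$. Let $L$ be either $\int_0^\cdot\eta$ with $\eta\in L^2(0,T;\Sigma)$, or a L\'evy process in $\Sigma$. The corresponding solutions starting from $X_0$ satisfy (a.s.\ in the second case)
\[
\|X_L(T)-X_{L_0}(T)\|_\cH\le C(L_0,X_0)\big([L-L_0]+[L-L_0]^2\big).
\]
\end{lemma}

\begin{proof}
Let $\vartheta$ be a cut-off that vanishes near $\partial\cO$, equals $1$ at distance at least $\sqrt t$ from it, and satisfies $|\nabla^j\vartheta|\le Ct^{-j/2}$. For $v\in\Sigma$ we have $\|A(\vartheta\varpi v)\|_4\le Ct^{-7/8}|v|$ and $\|(1-\vartheta)\varpi v\|_4\le Ct^{1/8}|v|$. Thus \eqref{semi} gives $\|Ae^{-tA}\varpi v\|_4\le Ct^{-7/8}|v|$.

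Let $\lambda=L-L_0$, and let $V$ be the variational solution of $dV+AV\,dt=\varpi\,d\lambda$ with $V(0)=0$. Then
\[
V(t)=\varpi\lambda(t)-\int_0^tAe^{-(t-s)A}\varpi\lambda(s)\,ds,\qquad
\int_0^tV=\int_0^te^{-(t-s)A}\varpi\lambda(s)\,ds .
\]
Since $t^{-7/8}\in L^{9/8}(0,T)$, it follows that
\[
\|V\|_{L^2(0,T;\mathbb L^4)}+\|V(T)\|+\sup_t\Big\|\int_0^tV\Big\|_{\Ho}\le C[\lambda].
\]
Apply Lemma \ref{lem:mono} to the difference of $X_L$ and $(w_{L_0}+V,\ \xi_{L_0}-\Div(h\int_0^\cdot V))$. Here $F_2=0$ and $F_1=B(w_{L_0})-B(w_{L_0}+V)+g\nabla\Div(h\int_0^\cdot V)$, and \eqref{Bineq} bounds $\|F_1\|_*$ as required.
\end{proof}

For $s\le t$ and $X,X'\in\cH$ we define
\[
\sd_s^t(X,X')=\lim_{\delta\downarrow0}\ \inf\|\widehat X(t')-X'\|_\cH .
\]
The infimum is over $t'\in[t,t+\delta]$ and over the solutions $\widehat X$ that start from $X$ at time $s$ and use an impulse control on $[s,t']$. Impulses at the two endpoints are allowed.

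\begin{lemma}\label{lem:d}
For $s\le t\le t_1$ we have
\begin{gather}
\sd_s^s(X,X')\le\|X-X'\|_\cH,\qquad \sd_s^s(X,X')\le\liminf_{\tau\downarrow0}\sd_s^{s+\tau}(X,X'),\label{d1}\\
\sd_s^{t_1}(X,X'')\le C\,\sd_s^t(X,X')+\sd_t^{t_1}(X',X'').\label{d2}
\end{gather}
\end{lemma}

\begin{proof}
The inequalities \eqref{d1} follow from the definition. For \eqref{d2}, first fix a nearly optimal control for the second leg. Then choose one for the first leg, ending at a time $t'$ close to $t$, and run the second control with the delay $t'-t$. The delay amounts to a time shift of $f$ and $w^0$. Add the shifted minus the unshifted $w^0$ to the undelayed solution and apply Lemma \ref{lem:mono}. This shows that the effect of the shift tends to $0$ as $t'\downarrow t$, and that the error of the first leg is amplified at most by $C$.
\end{proof}

A map $\Phi:\cH\to\cH$ is \emph{admissible} if $\sd_s^s(X,\Phi(X))=0$ for all $s\ge0$ and $X\in\cH$. By Lemma \ref{lem:d}, compositions and pointwise limits of admissible maps are admissible. For continuous $\Phi$ it is enough to consider $X$ in a dense set. Therefore
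\[
\cE=\{\zeta\in\Ll:\ (w,\xi)\mapsto(w+\lambda\zeta,\xi)\text{ is admissible for every }\lambda\in\R\}
\]
is a closed subspace of $\Ll$, and it contains $\varpi\Sigma$. Our main task is to prove that $\cE=\Ll$.

A \emph{test flow} on $[0,\tau]$, $\tau\le1$, is a function $v\in L^2(0,\tau;\Ho)$ that is continuous in $\Ll$ except for finitely many jumps, all belonging to $\cE$. Jumps at $0$ and $\tau$ are allowed, and the initial and final values are $v(0-)$ and $v(\tau)$. Given an initial elevation $\xi$, we put
\[
y(t)=\xi-\Div\Big(h\int_0^tv\Big),\qquad \Res(v)=\partial_tv+Av+B(v)+g\nabla y,
\]
where the time derivative is taken between the jumps. Note that $\|g\nabla y\|_*\le C\tau^{1/2}\sup_t\|y(t)\|$.

\begin{lemma}\label{lem:test}
There is a function $\omega$, with $\omega(\tau)\to0$ as $\tau\to0$, such that every test flow satisfies
\begin{equation}\label{test}
\sd_s^{s+\tau}\big((v(0-),\xi),(v(\tau),y(\tau))\big)\le C\|\Res(v)\|_*+\omega(\tau)\Big(1+\int_0^\tau\|v\|_4\,dt\Big).
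\end{equation}
If $v$ has no jumps, the right side also bounds the distance from $(v(\tau),y(\tau))$ to the uncontrolled solution at time $s+\tau$.
\end{lemma}

\begin{proof}
Let $\widehat X$ start from $(v(0-),\xi)$ at time $s$, make the same jumps as $v(\cdot-s)$, and solve \eqref{tide} with $\eta=0$ in between. By \eqref{d2} and the definition of $\cE$, we have $\sd_s^{s+\tau}((v(0-),\xi),\widehat X(s+\tau))=0$.

Let $\theta_\kappa$ be a smooth cut-off that equals $1$ near $\partial\cO$ and is supported within distance $\kappa$ of it. Put $w^\kappa=\theta_\kappa w^0(s+\cdot)$. The difference of $\widehat X(s+\cdot)$ and $(v+w^\kappa,y)$ has no jumps, and its flow vanishes on $\partial\cO$. Lemma \ref{lem:mono} applies with
\[
F_1=f(s+\cdot)-\Res(v)-(\partial_t+A)w^\kappa-[B(v+w^\kappa)-B(v)],\qquad F_2=-\Div(hw^\kappa).
\]
Since $\|w^\kappa\|_4\le C\kappa^{1/4}$, we obtain
\[
\|\widehat X(s+\tau)-(v(\tau),y(\tau))\|_\cH\le C\|\Res(v)\|_*+C\kappa^{1/4}\Big(1+\int_0^\tau\|v\|_4\Big)+C_\kappa\tau^{1/2}.
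\]
Take $\omega(\tau)=\inf_{0<\kappa\le1}(C\kappa^{1/4}+C_\kappa\tau^{1/2})$.
\end{proof}

\section{Energy Estimates and Controllability Result}\label{s:main}

\subsection{An Estimate Independent of the Control}
Let $\varphi(x)=Rx+c$ be an obstructing local symmetry on a disc $D$. After shrinking $D$ we may assume that $D\cap\varphi(D)=\emptyset$. We have $R^T=R^{-1}=R$, and there is $\epsilon\in\{\pm1\}$ with $\epsilon Rv=v$ for all $v\in\Sigma$. On $D$ put
\[
\tilde w=\epsilon R\,w\circ\varphi,\qquad \tilde\xi=\epsilon\,\xi\circ\varphi,\qquad \tilde f=\epsilon R\,f\circ\varphi .
\]
Fix a non-zero $\theta\in C_c^\infty(D)$ with $0\le\theta\le1$, and define
\[
\cN(X)=\int_D\theta^6\big(h|w-\tilde w|^2+g|\xi-\tilde\xi|^2\big)\,dx .
\]

\begin{proposition}\label{prop:obs}
We have $\cN(X(T))\le C(1+\cN(X_0))$, where $C$ depends on $\varphi$ and $\theta$ but not on the control. The same bound holds a.s.\ for a L\'evy wind.
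\end{proposition}

\begin{proof}
On $D$ the functions $h$, $\gamma$ and $\varpi$ are invariant under $\varphi$, and $\beta RJ=\beta JR$. Hence $(\tilde w,\tilde\xi)$ solves the two equations of \eqref{tide} in $D$, with force $\tilde f$ and the \emph{same} control. The differences $u=w-\tilde w$ and $y=\xi-\tilde\xi$ therefore satisfy
\[
\partial_tu+Au+B(w)-B(\tilde w)+g\nabla y=f-\tilde f,\qquad \partial_ty+\Div(hu)=0\quad\text{in }D .
\]
We test with $\theta^6hu$ and $g\theta^6y$ and use \eqref{Bineq}:
\begin{align*}
\frac12\frac{d\cN}{dt}&+\alpha\int\theta^6h|\nabla u|^2+\frac r2\int\theta^6|u|^3
\le C\int\theta^5|u|\,(|\nabla u|+|y|)+C\int\theta^6|f-\tilde f|\,|u|\\
&\le\alpha\int\theta^6h|\nabla u|^2+C\int\theta^4|u|^2+C\cN+C\|f\|^2 .
\end{align*}
Since $\theta^4|u|^2=(\theta^6|u|^3)^{2/3}$, Young's inequality gives $C\int\theta^4|u|^2\le\frac r2\int\theta^6|u|^3+C'$. Thus $\cN'\le C(1+\cN+\|f\|^2)$, and Gronwall's inequality applies.
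\end{proof}

\subsection{Averaging of the Friction}
For a measurable set $S\subset\cO$, the \emph{stencil} $\Pi_S$ is the map $(w,\xi)\mapsto(1_{\cO\setminus S}\,w,\xi)$. The proof of the next lemma adapts the convexification argument of \cite{AS,Sh} to profiles that are rough and do not vanish on the boundary.

\begin{lemma}\label{lem:avg}
If $\zeta\in\cE\cap\mathbb L^\infty$, then $B(\zeta)\in\cE$. If $1_Se_1\in\cE$, then $\Pi_S$ is admissible.
\end{lemma}

\begin{proof}
\textbf{Step I: Fast alternation.}
Let $\zeta\in\cE\cap\mathbb L^\infty$. Let $\varsigma$ be a right-continuous $1$-periodic real step function of mean zero, and write $\langle\cdot\rangle$ for the mean over its period. Fix $\tau\in(0,1]$ and $\Lambda\ge1$. Let $\varsigma_n(t)=\Lambda\varsigma(nt/\tau)$ on $[0,\tau)$ and $\varsigma_n=0$ elsewhere. Put
\[
U_n(t)=\int_{[0,t]}e^{-(t-s)A}\zeta\,d\varsigma_n(s).
\]
The jumps of $U_n$ are multiples of $\zeta$, and $\partial_tU_n+AU_n=0$ between them. We claim that
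\begin{equation}\label{Un}
\sup_{0\le t\le\tau}\Big(\|U_n(t)-\varsigma_n(t)\zeta\|_4+\Big\|\int_0^tU_n\Big\|_{\Ho}\Big)\to0\qquad(n\to\infty).
\end{equation}

Put $p=\tau/n$, and write $\varsigma_n$ as the sum of its restrictions to the intervals $[jp,(j+1)p)$. For $t\ge(j+2)p$, the $j$th restriction contributes $-\int_{jp}^{(j+1)p}\varsigma_n(s)Ae^{-(t-s)A}\zeta\,ds$ to $U_n(t)$. Since $\varsigma$ has mean zero, \eqref{semi} bounds the $\mathbb L^4$ norm of this term by a constant times $(t/p-j-1)^{-2}\|\zeta\|_4$. The other restrictions contribute a bounded number of jumps. So the operators $\zeta\mapsto U_n(t)$ are bounded on $\mathbb L^4$, uniformly in $n$ and $t$.

For a smooth compactly supported $\zeta$, integration by parts shows that
\[
U_n(t)-\varsigma_n(t)\zeta=-\int_0^t\varsigma_n(s)e^{-(t-s)A}A\zeta\,ds=O(1/n)\quad\text{in }\mathbb L^4 .
\]
The first part of \eqref{Un} follows by density. For the second part, $\int_0^tU_n=\int_0^t\varsigma_n(t-s)e^{-sA}\zeta\,ds$, and $s\mapsto e^{-sA}\zeta$ belongs to $L^1(0,\tau;\Ho)$ by \eqref{semi}. Approximating this function by step functions gives convergence to zero, uniformly in $t$.

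\smallskip\noindent
\textbf{Step II: The averaged equation.}
Let $b\in C^1([0,1];\mathbb H^2\cap\Ho)$ and $b_\tau(t)=b(t/\tau)$. By \eqref{Un},
\[
G_n=B(b_\tau+U_n)-\langle B(b_\tau+\Lambda\varsigma\zeta)\rangle
\]
tends weakly to zero in $L^2(0,\tau;\Ll)$. Let $V_n$ solve $\partial_tV_n+AV_n=-G_n$ with zero initial and boundary values. Then $V_n$ tends weakly to zero in $H^1(0,\tau;\Ll)\cap L^2(0,\tau;\mathbb H^2)$. By compactness it tends strongly to zero in $C([0,\tau];\Ll)\cap L^2(0,\tau;\Ho)$. The test flow $v=b_\tau+U_n+V_n$, with $v(0-)=b(0)$, has
\[
\Res(v)=b_\tau'+\langle B(b_\tau+\Lambda\varsigma\zeta)\rangle+Ab_\tau+[B(v)-B(v-V_n)]+g\nabla y .
\]
We apply Lemma \ref{lem:test} and let $n\to\infty$:
\begin{equation}\label{avg}
\begin{aligned}
\sd_s^{s+\tau}\big((b(0),\xi),(b(1),\xi)\big)\le{}&C\int_0^1\big\|b'(\theta)+\tau\langle B(b(\theta)+\Lambda\varsigma\zeta)\rangle\big\|\,d\theta\\
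&+C'\big(\tau^{1/2}+\omega(\tau)(1+\Lambda\tau)\big).
\end{aligned}
\end{equation}
Here $C'$ depends on $b,\xi,\varsigma,\zeta$, but not on $\tau$ or $\Lambda$.

\smallskip\noindent
\textbf{Step III: Two scalings.}
Given $\lambda\in\R$, choose $\varsigma$ with $\langle|\varsigma|\varsigma\rangle=-\lambda$. A multiple of the function with values $2,-1,-1$ on the thirds of the period will do. Take $\tau=\Lambda^{-2}$ and let $\Lambda\to\infty$. Then $\tau\langle B(b+\Lambda\varsigma\zeta)\rangle\to-\lambda B(\zeta)$ uniformly, and \eqref{avg} and \eqref{d1} give
\[
\sd_s^s\big((b(0),\xi),(b(1),\xi)\big)\le C\int_0^1\|b'-\lambda B(\zeta)\|\,d\theta .
\]
Let $b$ approach $\theta\mapsto w+\theta\lambda B(\zeta)$ in $C^1([0,1];\Ll)$. This proves that $B(\zeta)\in\cE$.

Next take $\zeta=1_Se_1$, let $\varsigma$ equal $\pm\lambda$ on the two halves of the period, with $\lambda>0$, and take $\tau=\Lambda^{-1}$. As $\Lambda\to\infty$,
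\[
\tau\langle B(b+\Lambda\varsigma\zeta)\rangle\to\lambda Kb\quad\text{uniformly},\qquad K=\gamma1_S\,\mathrm{diag}(2,1).
\]
Letting $b$ approach $\theta\mapsto e^{-\theta\lambda K}w$, we find that $(w,\xi)\mapsto(e^{-\lambda K}w,\xi)$ is admissible. Its pointwise limit as $\lambda\to\infty$ is $\Pi_S$.
\end{proof}

Put $\cM=\{F\in L^\infty(\cO):Fe_1\in\cE\}$ and $\cM'=\{F\in L^\infty(\cO):Fe_2\in\cE\}$.

\begin{lemma}\label{lem:alg}
\begin{itemize}
\item[(i)] $\cM$ is an algebra containing $1$ and $h$. It contains every bounded Borel function of finitely many of its elements.
\item[(ii)] If $\zeta\in\cE\cap\mathbb L^\infty$, then $\zeta_1\in\cM$ and $\zeta_2\in\cM'$. Moreover $\cM\cM'\subset\cM'$, and $\cM'=\cM$ if $\Sigma=\R^2$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The vector space $\cM_0=\varpi^{-1}\cM$ contains $1$ and is closed under bounded a.e.\ convergence. By Lemma \ref{lem:avg} it is stable under $F\mapsto\mu|F|F$, where $\mu=\gamma\varpi=rh^{-k-1}$. For $F\in\cM_0$ we get $\mu(c+F)^2\in\cM_0$ for all large constants $c$, so $\mu F$ and $\mu F^2$ belong to $\cM_0$. By Weierstrass' theorem, $\cM_0$ is stable under multiplication by continuous functions of $\mu$, that is, of $h$. Hence $F^2\in\cM_0$ and $\cM=\cM_0$. The last assertion follows from the monotone class theorem.

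(ii) Let $F\in\cM$ with $F\ge1$. The derivative of $B(hFe_1+\lambda\zeta)\in\cE$ at $\lambda=0$ is $rF\,(2\zeta_1,\zeta_2)$. By linearity, $F\,(2\zeta_1,\zeta_2)\in\cE$ for all $F\in\cM$. Taking $F=1$ and subtracting $\zeta$ gives $\zeta_1\in\cM$, and then $\zeta_2\in\cM'$. Taking $\zeta=Ge_2$ gives $\cM\cM'\subset\cM'$.

For $G\in\cM'$, the first component of $B(e_1+Ge_2)$ is $\gamma\sqrt{1+G^2}$, so $G^2\in\cM$. If $\Sigma=\R^2$, then $\varpi\in\cM'$, whence $\cM\subset\cM'$. Conversely, $2G=(G+1)^2-G^2-1\in\cM$ for every $G\in\cM'$.
\end{proof}

\subsection{Thin Stripes}
In this subsection $\rho\in\cM\cap C^\infty(\overline\cO)$, and $\nabla\rho\ne0$ a.e. We put
\[
P_\rho=\frac{\nabla\rho\otimes\nabla\rho}{|\nabla\rho|^2},\qquad \psi=e^{-4\pi^2\alpha|\nabla\rho|^2},\qquad \cT=(-\Delta)^{-1}\nabla\Div ,
\]
where $(-\Delta)^{-1}$ is taken with Dirichlet conditions. The operator $\cT$ is bounded on $\Ho$. It extends to a bounded operator on $\Ll$, because $(\cT q,q')=(q,\nabla\Div(-\Delta)^{-1}q')$ for $q\in\Ho$ and $q'\in\Ll$, and $(-\Delta)^{-1}$ maps $\Ll$ into $\mathbb H^2$. The following lemma is proved in the Appendix.

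\begin{lemma}\label{lem:osc}
Let $\phi$ be a bounded $1$-periodic Borel function with mean $\bar\phi$, let $b\in\mathbb L^\infty$, and put $q_\ell=(\phi(\rho/\ell)-\bar\phi)\,b$. As $\ell\to0$, $\phi(\rho/\ell)\to\bar\phi$ weakly-$*$ in $L^\infty$, and the following three fields tend to $0$ in $\Ll$:
\[
(e^{\alpha\ell^2\Delta}-\psi)\big(b\cos(2\pi\rho/\ell)\big),\qquad e^{\alpha\ell^{3/2}\Delta}q_\ell,\qquad (\cT+P_\rho)\,q_\ell .
\]
\end{lemma}

For $0<m<1/8$ and $j=1,2,3$ we define the stripes
\[
S_j=\{x\in\cO:\ \dist(\rho(x)/\ell,\mathbb Z)<jm\}.
\]
By Lemmas \ref{lem:avg} and \ref{lem:alg}, each $\Pi_{S_j}$ is admissible. By Lemma \ref{lem:osc}, $|S_j|\to2jm|\cO|$ as $\ell\to0$. We shall let $\ell\to0$ first and $m\to0$ afterwards. The symbols $O(\cdot)$ and $o(1)$ refer to $\ell\to0$ and may depend on all other parameters. For fields they are meant in $\Ll$. The constants $C$ do not depend on $m$.

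\begin{proposition}\label{prop:mod}
We have $|\nabla\rho|^2\in\cM$.
\end{proposition}

\begin{proof}
For $q$ in a bounded subset of $\mathbb L^\infty$, the test flow $v=e^{\alpha t\Delta}q$ is bounded, and $\|\int_0^tv\|_{\Ho}\le Ct^{1/2}\|q\|$. Its residual is $\beta Jv+B(v)+g\nabla y$. By Lemma \ref{lem:test},
\[
\sd_s^{s+\tau}\big((q,\xi),(e^{\alpha\tau\Delta}q,\xi)\big)\to0\qquad(\tau\to0),
\]
uniformly in such $q$ and in $s$. We call this operation diffusion for time $\tau$.

Let $b\in C_c^\infty(\cO;\R^2)$ and $c\in\R$. Starting from $(b,\xi)$, add $c\cos(2\pi\rho/\ell)e_1\in\cE$ and diffuse for time $\ell^2$. By Lemma \ref{lem:osc}, the flow becomes $b+c\psi\cos(2\pi\rho/\ell)e_1+o(1)$. Now apply $\Pi_{S_1}$ and diffuse for time $\ell^{3/2}$. By the same lemma only the mean over the period survives, and the flow becomes
\[
(1-2m)\,b-c\,\frac{\sin(2\pi m)}{\pi}\,\psi e_1+o(1).
\]
Given $\lambda\in\R$, choose $c=-\lambda\pi/\sin(2\pi m)$. Lemma \ref{lem:d} yields $\sd_s^s((b,\xi),(b+\lambda\psi e_1,\xi))\le Cm\|b\|$. Letting $m\to0$ gives $\psi\in\cM$, and Lemma \ref{lem:alg}(i) finishes the proof.
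\end{proof}

Diffusion and friction cannot detect a rotation of the sea bed. The direction of $\nabla\rho$ must therefore come from the elevation.

\begin{proposition}\label{prop:dir}
We have $P_\rho e_1\in\cE$.
\end{proposition}

\begin{proof}
Let $e=\pm e_1$ and $c>0$. Choose a smooth $1$-periodic function $p\ge0$ with mean $c$, supported in $(-m,m)+\mathbb Z$.

\smallskip\noindent
\textbf{Step I: A jet along the stripes.}
Let $\tau=\ell^3$ and
\[
F=\gamma^{-1}\big(\exp(\gamma\,p(\rho/\ell)/h)-1\big)\in\cM .
\]
Then $F\ge0$, $F=0$ outside $S_1$, $\|F\|_\infty=O(1)$ and $\|\nabla F\|_\infty=O(\ell^{-1})$. Let $Z$ solve the scalar problem
\[
\partial_\theta Z=\alpha\tau\Delta Z-\gamma Z^2\quad(0<\theta\le1),\qquad Z|_{\partial\cO}=0,\qquad Z(0)=F .
\]
By the maximum principle, $Z(\theta)$ lies between $0$ and the heat flow of $F1_\cO$ in $\R^2$ at time $\alpha\tau\theta$. Since $\rho$ is Lipschitz, $\dist(S_1,\cO\setminus S_2)\ge m\ell/C$. Hence $Z$ is bounded uniformly in $\ell$, and $Z=O(e^{-c_m/\ell})$ uniformly outside $S_2$, for some $c_m>0$.

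Without diffusion the solution would be $Z^0=F/(1+\theta\gamma F)$, and $F$ was chosen so that $h\int_0^1Z^0\,d\theta=p(\rho/\ell)$. Let $Z^1=\vartheta Z^0$, where the cut-off $\vartheta$ vanishes on $\partial\cO$, equals $1$ at distance at least $\ell$ from it, and has gradient $O(\ell^{-1})$. Then
\[
\|Z^1-Z^0\|+\|\partial_\theta Z^1+\gamma(Z^1)^2\|=O(\ell^{1/2}),\qquad \tau\|\nabla Z^1\|^2=O(\ell).
\]
Test the equation for $Z-Z^1$ with $Z-Z^1$. The friction term has a good sign because $Z,Z^1\ge0$, and we obtain
\[
\sup_\theta\|Z-Z^0\|^2+\tau\int_0^1\|\nabla Z\|^2\,d\theta=O(\ell).
\]
The field $U(t)=\tau^{-1}Z(t/\tau)\,e^{-\beta tJ}e$ solves $\partial_tU+AU+B(U)=0$ on $[0,\tau]$, and $U(0)=\tau^{-1}Fe\in\cE$. With $a=\int_0^\tau U\,dt\in\Ho$, the estimates above give
\begin{equation}\label{jet}
\begin{gathered}
ha=p(\rho/\ell)\,e+o(1),\qquad \sup_{t\le\tau}\Big\|\int_0^tU\Big\|_{\Ho}=O(\ell^{-1}),\\
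\int_0^\tau\|U\|_4\,dt=O(1),\qquad \sup_{[0,\tau]\times(\cO\setminus S_2)}|U|=o(1).
\end{gathered}
\end{equation}

\smallskip\noindent
\textbf{Step II: Raising and removing the ridges.}
Let $b\in C_c^\infty(\cO;\R^2)$, and let $\xi_\ell$ be elevations with $\|\xi_\ell\|=O(\ell^{-1})$. We claim that, uniformly in $s$,
\begin{equation}\label{ridge}
\sd_s^{s+\ell^3}\big((b,\xi_\ell),(b,\xi_\ell\mp\Div(ha))\big)\le C\|b\|_\infty m^{1/2}+o(1).
\end{equation}
Let $\chi$ be a smooth periodic function of $\rho/\ell$ with values in $[0,1]$, equal to $0$ on $S_2$ and to $1$ outside $S_3$. Then $\|b-\chi b\|\le C\|b\|_\infty m^{1/2}+o(1)$. Use the test flow $v=\chi b\pm U$, with $v(0-)=\chi b$. Since $B$ is odd,
\[
\Res(v)=A(\chi b)+[B(\chi b\pm U)-B(\pm U)]+g\nabla y .
\]
The bracket vanishes on $S_2$, and by \eqref{jet} it is uniformly bounded elsewhere. Also $\|A(\chi b)\|_{\Hm}+\sup_t\|y\|=O(\ell^{-1})$. Hence $\|\Res(v)\|_*=O(\tau^{1/2}\ell^{-1})=O(\ell^{1/2})$. The final elevation is $\xi_\ell\mp\Div(ha)+O(\ell^2)$, and after $\Pi_{S_2}$ the final flow is $\chi b+o(1)$. Lemmas \ref{lem:d} and \ref{lem:test} give \eqref{ridge}.

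The term $\Div(ha)$ is large and contains a boundary layer. This does no harm, because exactly the same term occurs for both signs.

\smallskip\noindent
\textbf{Step III: The flow driven by the ridges.}
Fix $\xi\in L^2$ and start from $(b,\xi-\Div(ha))$. Put $V=(g/\alpha)\cT(ha)$. Then
\[
-\alpha\Delta V=g\nabla\Div(ha),\qquad \|V\|=O(1),\qquad \|V\|_{\Ho}=O(\ell^{-1}).
\]
On $[0,\ell^{3/2}]$ use the test flow $v(t)=b+(I-e^{\alpha t\Delta})V$. The large part of the pressure cancels in its residual:
\[
\Res(v)=-\alpha\Delta b+\beta Jv+B(v)+g\nabla\Big(\xi-\Div\Big(h\int_0^tv\Big)\Big).
\]
We have $\|v\|=O(1)$ and $\|v\|_{\Ho}=O(\ell^{-1})$, so $\|v\|_4^2=O(\ell^{-1})$. Therefore $\|\Res(v)\|_*=O(\ell^{1/2})$ and $\int\|v\|_4\,dt=O(\ell)$, and the elevation changes by $O(\ell^{1/2})$. By \eqref{jet} and Lemma \ref{lem:osc},
\[
V=\frac g\alpha\Big(c\,\cT e-(p(\rho/\ell)-c)P_\rho e\Big)+o(1).
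\]
The field $\cT e\in\Ll$ does not depend on $\ell$, so $(I-e^{\alpha\ell^{3/2}\Delta})\cT e=o(1)$. The heat flow of the oscillating term at time $\ell^{3/2}$ is $o(1)$, again by Lemma \ref{lem:osc}. Thus
\[
v(\ell^{3/2})=b^*-\frac g\alpha\,p(\rho/\ell)P_\rho e+o(1),\qquad b^*=b+\frac{gc}\alpha P_\rho e .
\]
The term containing $p(\rho/\ell)$ is supported in $S_1$, and $\Pi_{S_1}$ removes it. We conclude that, uniformly in $s$,
\begin{equation}\label{wait}
\sd_s^{s+\ell^{3/2}}\big((b,\xi-\Div(ha)),(b^*,\xi-\Div(ha))\big)\le C\|b^*\|_\infty m^{1/2}+o(1).
\end{equation}

\smallskip\noindent
\textbf{Step IV: Conclusion.}
Choose $b'\in C_c^\infty(\cO;\R^2)$, independent of $m$ and $\ell$. Apply \eqref{ridge} to $(b,\xi)$ with the upper sign, then \eqref{wait}, and then \eqref{ridge} to $(b',\xi-\Div(ha))$ with the lower sign. Letting $\ell\to0$ and using Lemma \ref{lem:d}, we get
\[
\sd_s^s\big((b,\xi),(b^*,\xi)\big)\le C\|b'-b^*\|+C\big(\|b\|_\infty+\|b^*\|_\infty+\|b'\|_\infty\big)m^{1/2}.
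\]
Let $m\to0$, and then let $b'\to b^*$ in $\Ll$. Since $b$, $\xi$, $c$ and the sign of $e$ are arbitrary, $P_\rho e_1\in\cE$.
\end{proof}

Together with Lemma \ref{lem:alg}(ii), the two propositions give
\begin{equation}\label{ops}
(\partial_1\rho)^2\in\cM,\qquad(\partial_2\rho)^2\in\cM,\qquad\partial_1\rho\,\partial_2\rho\in\cM' .
\end{equation}

\subsection{Invariants of the Depth}
Let $\cA$ be the smallest real algebra of functions that contains $1$ and $h$ and is stable under $\rho\mapsto(\partial_1\rho)^2$ and $\rho\mapsto(\partial_2\rho)^2$. If $\Sigma=\R^2$, we also require stability under $\rho\mapsto\partial_1\rho\,\partial_2\rho$. The elements of $\cA$ are smooth on $\overline\cO$ and analytic in $\cO$, so each is constant or has non-zero gradient a.e. By \eqref{ops} and Lemma \ref{lem:alg}, $\cA\subset\cM$. By polarization, $\nabla\rho\cdot\nabla\rho'\in\cA$ for $\rho,\rho'\in\cA$.

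\begin{lemma}\label{lem:sep}
If $h$ is $\Sigma$-asymmetric, then $\cA$ separates the points of an open set $\cO'\subset\cO$ of full measure.
\end{lemma}

\begin{proof}
\textbf{Step I: Local coordinates in $\cA$.}
Suppose that $\det(\nabla h,\nabla(\partial_jh)^2)\equiv0$ for $j=1,2$. Then $\partial_jh\,(J\nabla h\cdot\nabla\partial_jh)\equiv0$. By analyticity one factor vanishes identically, and in either case the second one does. Hence $(D^2h)J\nabla h\equiv0$.

An asymmetric $h$ is not constant, so there is a disc on which $\nabla h\neq0$. There $n=\nabla h/|\nabla h|$ satisfies $Dn=|\nabla h|^{-1}(I-n\otimes n)D^2h=0$. So $h$ is constant along a fixed direction in this disc, and a small translation is a local symmetry. This is a contradiction.

We may therefore choose $\rho_1=h$ and $\rho_2=(\partial_jh)^2$ so that $\Psi=(\rho_1,\rho_2)$ has a Jacobian that is not identically zero. Let $G=(\nabla\rho_i\cdot\nabla\rho_j)_{i,j}$. Then $\det G=(\det D\Psi)^2\in\cA$, and $\cO'=\{x\in\cO:\det G\neq0\}$ is open and has full measure.

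\smallskip\noindent
\textbf{Step II: Separation.}
On $\cO'$, the derivatives with respect to the local coordinates $\Psi$ are
\[
\frac{\partial}{\partial\rho_i}=\sum_j(G^{-1})_{ij}\,\nabla\rho_j\cdot\nabla .
\]
They map the algebra generated by $\cA$ and $1/\det G$ into itself. Suppose that $\cA$ does not separate two distinct points $x,x'\in\cO'$. Then this larger algebra does not separate them either. So every $\rho\in\cA$ has the same Taylor series at $x$ and at $x'$ in the coordinates $\Psi$. Let $\varphi$ be the local analytic diffeomorphism with $\varphi(x)=x'$ and $\Psi\circ\varphi=\Psi$. By analyticity, $\rho\circ\varphi=\rho$ for all $\rho\in\cA$, on one disc $D$ about $x$.

Fix $x_0\in D$ and $q\in\R^2$. Choose a linear combination $\rho$ of $\rho_1$ and $\rho_2$ with $\nabla\rho(\varphi(x_0))=q$. Then $\nabla\rho(x_0)=D\varphi(x_0)^Tq$. Since $(\partial_j\rho)^2\in\cA$ is also invariant,
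\[
\big(D\varphi(x_0)^Tq\big)_j^2=q_j^2\qquad(j=1,2,\quad q\in\R^2).
\]
Hence $D\varphi(x_0)=\mathrm{diag}(\pm1,\pm1)$. If $\Sigma=\R^2$, the invariance of $\partial_1\rho\,\partial_2\rho$ forces the two signs to agree. By continuity, $D\varphi$ is a constant element of $G_\Sigma$. Since $h\circ\varphi=h$ and $\varphi(x)\ne x$, this contradicts asymmetry.
\end{proof}

\subsection{Controllability Result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Steps I--III we assume that $h$ is $\Sigma$-asymmetric.

\smallskip\noindent
\textbf{Step I: Control of the flow.}
Let $F\in C(\overline\cO)$. By Lemma \ref{lem:sep} and the Stone--Weierstrass theorem, $F$ is a uniform limit of elements of $\cA$ on each compact subset of $\cO'$. Truncate these elements at the levels $\pm\|F\|_\infty$, and let the compact subset exhaust $\cO'$. We obtain elements of $\cM$ that converge to $F$ in $L^2$. As $\cE$ is closed, $\cM=L^\infty$.

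Neither $\partial_1h$ nor $\partial_2h$ vanishes identically, since $h$ has no local translation symmetry. So $\partial_1h\,\partial_2h\in\cM'$ is non-zero a.e. Now $\cM\cM'\subset\cM'$ shows that $\cM'$ is dense in $L^2$. Therefore $\cE=\Ll$.

\smallskip\noindent
\textbf{Step II: Control of the elevation.}
Let $w,w'\in\Ll$, $\xi\in L^2$ and $a\in C_c^\infty(\cO;\R^2)$. Put $\zeta=A(a/\tau)+B(a/\tau)\in\Ho$ and $t_j=j\tau/n$. By Step I,
\[
v(0-)=w,\qquad v(t)=a/\tau-(t-t_j)\zeta\quad\text{on }[t_j,t_{j+1}),\qquad v(\tau)=w'
\]
defines a test flow. Its residual is $A(v-a/\tau)+B(v)-B(a/\tau)+g\nabla y$. As $n\to\infty$,
\[
\limsup\|\Res(v)\|_*\le C\tau^{1/2}(\|\xi\|+\|a\|_{\Ho}),\quad \int_0^\tau\|v\|_4\to\|a\|_4,\quad y(\tau)\to\xi-\Div(ha).
\]
Letting $\tau\to0$ in \eqref{test} gives $\sd_s^s((w,\xi),(w',\xi-\Div(ha)))=0$. Since $\cO$ is connected, only constants are orthogonal to all the functions $\Div(ha)$. Hence
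\begin{equation}\label{all}
\sd_s^s(X,X')=0\quad\text{whenever $X$ and $X'$ have the same mass.}
\end{equation}

\smallskip\noindent
\textbf{Step III: Exact time and smooth controls.}
Let $X'\in\cH_T(X_0)$ and $\delta>0$. Apply the last assertion of Lemma \ref{lem:test} to a constant smooth test flow close to the flow of $X'$. Together with Lemma \ref{lem:mono}, it gives $\tau\in(0,T)$ with this property: the uncontrolled solution that starts from $X'$ at any time in $[T-\tau,T]$ is within $\delta$ of $X'$ at time $T$. We may assume that $\tau\le\delta$.

Use no control before time $T-\tau$. At that time the mass differs from that of $X'$ by at most $C\tau$. By \eqref{all}, an impulse control brings the solution within $C\delta$ of $X'$ at some time before $T$. Use no control afterwards. Then $\|X(T)-X'\|_\cH\le C\delta$ by Lemma \ref{lem:mono}.

The step path $L_0$ of this control has all its jumps in $(0,T)$. Its mollifications are primitives of functions in $C_c^\infty((0,T);\Sigma)$, and they converge to $L_0$ in $[\,\cdot\,]$. Lemma \ref{lem:cont} completes the proof of (i).

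\smallskip\noindent
\textbf{Step IV: The obstruction.}
The functional $\cN^{1/2}$ is a continuous seminorm on $\cH$. It is unbounded on $\cH_T(X_0)$, because adding to $w$ a field supported in $D$ changes neither the mass nor $\tilde w|_D$. By Proposition \ref{prop:obs}, the reachable states miss the non-empty relatively open set $\{X\in\cH_T(X_0):\cN(X)>C(1+\cN(X_0))\}$. This proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Let $\varphi$ be a local symmetry on $D$, and let $\mathcal U$ be the component of $\cO\cap\varphi^{-1}(\cO)$ that contains $D$. By analyticity, $h\circ\varphi=h$ on $\mathcal U$. A point $x\in\partial\mathcal U\cap\cO$ would satisfy $\varphi(x)\in\partial\cO$ and $h(x)=h(\varphi(x))$, which is excluded. So $\mathcal U=\cO$. The same argument applies to $\varphi^{-1}$. Hence $\varphi$ maps $\cO$ onto itself and preserves $h$.

Such isometries fix the centroid of $\cO$ and form a closed subgroup of $O(2)$. In particular, none of them is a non-trivial translation, and the first assertion follows from Theorem \ref{thm:main}. A closed subgroup of $O(2)$ that does not contain $-I$ is finite. It therefore contains $\pm R_e$ for only finitely many lines $\R e$.
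\end{proof}

\begin{remark}
Analyticity was used only to obtain non-vanishing derivatives and the separation of points. For instance, let $h$ be merely smooth. Suppose that $\partial_1h\,\partial_2h\ne0$ a.e.\ and that $(h,|\partial_1h|,|\partial_2h|)$ is injective on a set of full measure. Then \eqref{ops} with $\rho=h$ suffices for Step I, and the conclusion of Theorem \ref{thm:main}(i) holds with $\Sigma=\R e_1$.
\end{remark}

\section{Stochastic Control}\label{s:stoch}

\subsection{Control in the Presence of L\'evy Noise}
Let $(\Omega,\mathcal F,\mathcal F_t,P)$ satisfy the usual conditions. Let $W$ be an $\Ll$-valued Wiener process with trace class covariance $Q$, and let $\tilde N$ be an independent compensated Poisson random measure with intensity $\nu_0(dz)\,dt$, both relative to this filtration. Let $L_Q$ be the space of Hilbert--Schmidt operators from $Q^{1/2}\Ll$ to $\Ll$.

\begin{assumption}\label{ass:noise}
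The map $\sigma:[0,T]\times\Ll\to L_Q$ is continuous and $H:\Ll\times Z\to\Ll$ is measurable. There is a constant $K$ such that, for all $t$, $u$ and $u'$,
\begin{gather*}
\|\sigma(t,u)\|_{L_Q}^2+\int_Z\|H(u,z)\|^2\,\nu_0(dz)\le K,\\
\|\sigma(t,u)-\sigma(t,u')\|_{L_Q}^2+\int_Z\|H(u,z)-H(u',z)\|^2\,\nu_0(dz)\le K\|u-u'\|^2 .
\end{gather*}
Moreover, $\mathcal F_T$ is generated by $\bigcup_{t<T}\mathcal F_t$, up to null sets.
\end{assumption}

The last condition holds for the augmented natural filtration of $X_0$, $W$ and $\tilde N$. The conditions on $\sigma$ and $H$ are those of \cite{AMM}, with linear growth strengthened to boundedness. By \cite[Theorem 1.1]{AMM}, each bounded adapted control with smooth paths gives a pathwise unique solution of \eqref{stide}, with
\[
w-w^0\in L^2\big(\Omega;L^\infty(0,T;\Ll)\cap L^2(0,T;\Ho)\big),\qquad \xi\in L^2\big(\Omega;C([0,T];L^2)\big).
\]

\begin{proof}[Proof of Theorem \ref{thm:stoch}]
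\textbf{Step I: Asymmetric depth.}
Let $\delta>0$. By martingale convergence we can choose $s\in(0,T)$ with $T-s\le\delta^2$ such that $Y_s=\E[Y|\mathcal F_s]$ satisfies $\E\|Y-Y_s\|_\cH^2\le\delta^2$. The mass of $Y$ is $\mathcal F_0$-measurable, so $Y_s\in\cH_T(X_0)$ a.s.

Use no control on $[0,s]$. The pair $(X(s),Y_s)$ is $\mathcal F_s$-measurable. It takes values in the closed affine space of pairs whose masses differ by the boundary flux over $[s,T]$. Approximate it within $\delta$ in $L^2(\Omega;\cH\times\cH)$ by a simple random variable $\sum_j1_{\Omega_j}(X_j,Y_j)$ with values in that space, where the sets $\Omega_j\in\mathcal F_s$ form a finite partition.

Theorem \ref{thm:main}, applied on $[s,T]$, gives controls $\eta_j\in C_c^\infty((s,T);\Sigma)$ that steer the deterministic system from $X_j$ to within $\delta$ of $Y_j$. Let $\overline X_j$ be these trajectories. Put $\eta=\sum_j1_{\Omega_j}\eta_j$ and $\overline X=\sum_j1_{\Omega_j}\overline X_j$. The control $\eta$ is bounded and adapted, and it cancels in the equation for $X-\overline X$.

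Apply It\^o's formula to $\|X-\overline X\|_\cH^2$. The drift is estimated as in Lemma \ref{lem:mono}, and the expected quadratic variation grows at a rate of at most $K\max h$. Gronwall's inequality gives
\[
\E\|X(T)-\overline X(T)\|_\cH^2\le C\big(\delta^2+K(T-s)\big),
\]
with $C$ independent of $\eta$. Hence $\E\|X(T)-Y\|_\cH^2\le C(1+K)\delta^2$.

\smallskip\noindent
\textbf{Step II: Symmetric depth.}
Repeat the proof of Proposition \ref{prop:obs} with It\^o's formula. The noise adds a martingale and a quadratic variation term whose expectation is at most $CKt$. So $\E\,\cN(X(T))$ is bounded independently of $\eta$. Let $Y$ be the uncontrolled final state plus $(\Lambda\theta e_1,0)$, with $\theta$ as in the definition of $\cN$. Then $\E\,\cN(Y)\to\infty$ as $\Lambda\to\infty$. Since $(\E\,\cN)^{1/2}$ is a continuous seminorm on $L^2(\Omega;\cH)$, the infimum is positive for large $\Lambda$.
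\end{proof}

\subsection{A Random Wind}

\begin{proof}[Proof of Theorem \ref{thm:irr}]
The negative assertion follows from Proposition \ref{prop:obs}, as in Step IV of the proof of Theorem \ref{thm:main}. For the positive one, Step III of that proof shows that impulse controls with jumps in $(0,T)$ reach a dense subset of $\cH_T(X_0)$. By Lemma \ref{lem:cont}, it is enough to prove that
\begin{equation}\label{supp}
P([L-L_0]<\delta)>0
\end{equation}
for every such step path $L_0$ and every $\delta>0$. This is a standard support property, and we include the argument.

\smallskip\noindent
\textbf{Step I: Non-degenerate Gaussian part.}
Write $L=L^g+L'$, where the Gaussian part $L^g$ is independent of $L'$. For each realization of $L'$, there is a continuous path starting at $0$ that is within $\delta/2$ of $L_0-L'$ in $[\,\cdot\,]$. The process $L^g$ stays uniformly close to this path with positive probability. Fubini's theorem gives \eqref{supp}.

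\smallskip\noindent
\textbf{Step II: Dense sums of jumps.}
For each vector $v$ of an orthonormal basis of $\Sigma$, choose two finite sums of non-zero points of $\supp\nu$, within $\delta/40$ of $\delta v/4$ and of $-\delta v/4$ respectively. The combinations of these sums with non-negative integer coefficients form a $\delta$-dense subset $\Gamma$ of $\Sigma$.

Let $\kappa>0$ be smaller than the norms of all the points of $\supp\nu$ used. Write $L(t)=L^\kappa(t)+M^\kappa(t)+b_\kappa t$. Here $L^\kappa$ is the sum of the jumps larger than $\kappa$, and the independent martingale $M^\kappa$ consists of the Gaussian part and the compensated smaller jumps. For small $\kappa$ we have $P(\sup_{t\le T}|M^\kappa(t)|<\delta)>0$, by Doob's inequality for the jumps and the positivity of Gaussian small ball probabilities. Fix such a $\kappa$.

Take a fine partition of $[0,T]$ that contains the jump times of $L_0$, and choose increments from $\Gamma$ successively at its interior points. This gives a step path $L_1$ with $\sup_t|L_1(t)+b_\kappa t-L_0(t)|\le2\delta$. Each increment is a finite sum of points of $\supp\nu$ of norm greater than $\kappa$. With positive probability, the compound Poisson process $L^\kappa$ has exactly one jump close to each of these points, at a time close to the corresponding partition point, and no other jumps. Thus $P([L^\kappa-L_1]<\delta)>0$. By independence, $P([L-L_0]<C\delta)>0$. Since $\delta$ is arbitrary, \eqref{supp} follows.
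\end{proof}

\appendix
\section{}

\begin{proof}[Proof of Lemma \ref{lem:osc}]
Since $\nabla\rho\neq0$ a.e., the image under $\rho$ of a measure $F\,dx$, with $F\in L^1(\cO)$, has a density $F_\rho\in L^1(\R)$. By the Riemann--Lebesgue lemma for periodic functions,
\[
\int_\cO F\,\phi(\rho/\ell)\,dx=\int_\R F_\rho(s)\,\phi(s/\ell)\,ds\to\bar\phi\int_\cO F\,dx .
\]
This is the first assertion. Applied to $|\phi|^2$, it gives $\|b\,\phi(\rho/\ell)\|\to\|b\|\,\|\phi\|_{L^2(0,1)}$. All the operators in the lemma are uniformly bounded on $\Ll$. By density it is therefore enough to treat
\[
q=b\,e^{i\varkappa\rho},\qquad \varkappa=2\pi n/\ell,\quad n\in\mathbb Z\setminus\{0\},
\]
where $b$ is smooth and compactly supported in $\{x\in\cO:\nabla\rho\neq0\}$.

Put $q(t)=b(t)e^{i\varkappa\rho}$, with $b(t)=e^{-\alpha t\varkappa^2|\nabla\rho|^2}b$. Then
\[
(\partial_t-\alpha\Delta)q(t)=-\alpha\big(2i\varkappa\,\nabla\rho\cdot\nabla b(t)+i\varkappa\,b(t)\Delta\rho+\Delta b(t)\big)e^{i\varkappa\rho}.
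\]
On $\supp b$, $|\nabla\rho|$ is bounded below. So the right side is $O(|\varkappa|e^{-ct\varkappa^2})$ for some $c>0$. Duhamel's formula gives $\sup_{t\ge0}\|e^{\alpha t\Delta}q-q(t)\|=O(|\varkappa|^{-1})$. The choice $t=\ell^2$, $n=\pm1$ proves the first limit. The choice $t=\ell^{3/2}$, for which $t\varkappa^2\to\infty$, proves the second.

Finally, $d=(\cT+P_\rho)q$ belongs to $\Ho$ and solves $-\Delta d=\nabla\Div q-\Delta(P_\rho q)$. The terms of order $\varkappa^2$ on the right cancel, because $(b\cdot\nabla\rho)\nabla\rho=|\nabla\rho|^2P_\rho b$. What remains is $(\varkappa b_1+b_2)e^{i\varkappa\rho}$, with fixed smooth fields $b_1,b_2$ supported in $\supp b$. Integration by parts along $\nabla\rho/|\nabla\rho|^2$ shows that this expression is bounded in $\Hm$ and tends to zero in the sense of distributions. Hence $d\to0$ weakly in $\Ho$, and therefore strongly in $\Ll$.
\end{proof}

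\end{document}
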